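# On the irreducibility of nonlinear state-space models driven by singular noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control-theoretic criteria for the irreducibility and aperiodicity of a chain $\phi_{k+1}=F(\phi_k,\alpha(\phi_k,U_{k+1}))$ require the noise $\alpha(x,U_1)\in\mathbb R^p$ to have a lower semicontinuous density with respect to a measure equivalent to Lebesgue measure. We ask which other reference measures of full support can be used, and show that the answer depends on the regularity of $F$.

For locally Lipschitz maps, the class treated by Gissler, Durmus and Auger, and also for $C^1$ maps, the least Hausdorff dimension of a set carrying such a measure is exactly one, for every $p$. When $p=1$, a measure can be used for either class if and only if its absolutely continuous part charges every interval. Once a modulus of continuity is prescribed for the derivative of $F$, however weak, the least dimension drops to zero.

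For scalar autoregressive models with noise of full support, the transition occurs between Lipschitz and $C^1$. Every singular noise loses irreducibility for some contraction, while certain singular noises keep it for all $C^1$ maps.

## 1 Introduction

Let a Markov chain on a manifold $\mathsf X$ be generated from independent and identically distributed variables $U_k$ by
$$\phi_{k+1}=F(\phi_k,\alpha(\phi_k,U_{k+1})),\tag{1.1}$$
where $F:\mathsf X\times\mathbb R^p\to\mathsf X$ is continuous and $\alpha$ is measurable. Such chains describe nonlinear time series, stochastic control systems and evolution strategies.

Their irreducibility can be studied by treating the noise as a deterministic control. If a rank condition holds at a state that can be approached from everywhere, the chain is a $\varphi$-irreducible T-chain. This approach was developed for $C^\infty$ maps in [10] and [11, Chapter 7]. Chotard and Auger [4] introduced the map $\alpha$ and lowered the regularity to $C^1$. Gissler, Durmus and Auger [5] reached locally Lipschitz maps on manifolds, and their criterion has since been applied to CMA-ES [6].

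All of these works assume absolutely continuous noise, and related controllability criteria also rely on densities [15]. In [5] the density is taken with respect to an abstract measure $\zeta$, which is then required to have the same null sets as Lebesgue measure. Some requirement is needed, since a linear autoregression with discrete noise can fail to be strongly mixing [2]. On the other hand, a singular law can have an absolutely continuous convolution square [17], so a random walk with singular steps can be irreducible. These facts concern particular linear models. We know of no earlier singular measure for which the general criterion holds, and of no result excluding one.

We determine how far the requirement on $\zeta$ can be relaxed, in terms of the dimension of a set carrying it.

* **A lower bound.** If some one-dimensional projection of the restriction of $\zeta$ to a ball is singular, the criterion fails for a $C^1$ random walk on the circle (Theorem 2.1). In particular it fails whenever $\zeta$ is carried by a set of zero length.
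* **The bound is attained.** For every $p$, the criterion of [5] holds for a measure carried by countably many lines (Theorem 2.2). For scalar noise, and for product measures, we obtain a necessary and sufficient condition on $\zeta$ (Corollary 2.3).
* **The bound disappears just above $C^1$.** If the derivative of $F$ has a prescribed modulus of continuity, the criterion holds for a measure carried by a set of dimension zero (Theorem 2.4).

Lowering the regularity from $C^\infty$ to that of [4, 5] therefore has a cost, which is paid in the assumption on the noise.

Several of our tools come from harmonic analysis and fractal geometry. The use of Baire category among smooth functions goes back to Kaufman [8], and collapsing a set by a typical Lipschitz map is a theme of Bate [3]. Detecting singularity with an average of characters is the classical argument for Riesz products [13], which also suggest our use of a sequence with $\sum a_j=\infty$ and $\sum a_j^2<\infty$. A comparable gap between $C^1$ and higher smoothness is known for intersections of regular Cantor sets [12]. Absolute continuity of convolutions and projections is studied for random measures in [16] and for self-conformal measures in [1]. Our setting differs in that one measure must serve for all models in all state dimensions, including models whose transition probabilities are singular at every time.

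Section 2 states the assumptions and the main results, Section 3 treats autoregressive models, and Section 4 contains the proofs.

## 2 Main results

### 2.1 The model and assumptions

Throughout, $\mathsf X$ is a connected $C^\infty$ manifold of dimension $n\geq1$, and $P$ is the kernel of (1.1). Regularity of maps is understood in charts. Unless another measure is named, the words *null*, *singular* and *absolutely continuous* refer to Lebesgue measure $\mathrm{Leb}$. We write $\|\cdot\|_{\rm TV}$ for the total variation norm, so that mutually singular probabilities are at distance $2$. A measure is *carried* by a Borel set if it vanishes on the complement.

A *reference measure* is a locally finite Borel measure $\zeta$ on $\mathbb R^p$ that charges every nonempty open set.

**H1($\zeta$).** For each $x$, the law of $\alpha(x,U_1)$ has a density $p_x$ with respect to $\zeta$, and $(x,w)\mapsto p_x(w)$ is lower semicontinuous (l.s.c.).

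**H2.** The map $F$ is locally Lipschitz.

As in [4, 5], put $S_x^0=x$ and
$$S_x^{k}(w_{1:k})=F\big(S_x^{k-1}(w_{1:k-1}),w_k\big),\qquad p_x^k(w_{1:k})=\prod_{i=1}^k p_{S_x^{i-1}(w_{1:i-1})}(w_i).$$
An element $w$ of $\mathcal O_x^k=\{p_x^k>0\}$ is a *path* of length $k$ from $x$ to $S_x^k(w)$. The function $(x,w)\mapsto p_x^k(w)$ is l.s.c., and
$$P^k(x,A)=\int \mathbf 1_A(S_x^k(w))\,p_x^k(w)\,\zeta^{\otimes k}(dw).\tag{2.1}$$
For open $A$, the function $P^k(\cdot,A)$ is l.s.c. by Fatou's lemma. It is positive at $x$ exactly when a path of length $k$ leads from $x$ into $A$.

A state $x^*$ is *globally attracting* if every state is joined by a path to every neighborhood of $x^*$. It is *steadily attracting* if, for each starting state and each neighborhood, such paths exist with every sufficiently large length.

**H3.** There are a globally attracting state $x^*$, an integer $k\geq1$ and $w\in\overline{\mathcal O^k_{x^*}}$ such that every element of Clarke's Jacobian $\partial S^k_{x^*}(w)$ has rank $n$.

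**H4.** H3 holds with $x^*$ steadily attracting.

Clarke's Jacobian is the convex hull of the limits of derivatives at points tending to $w$. Hence H2 and H3 imply the following property, which is the only form of the rank condition that we use.

**(R)** There is a nonempty open set $O^*\subset\mathcal O^k_{x^*}$ on which $DS^k_{x^*}$ has rank $n$ wherever it exists.

By Rademacher's theorem, this derivative exists almost everywhere.

### 2.2 Main results

We use the terminology of [11]. A *sampled kernel* is a convex combination $K=\sum_k b_kP^k$.

* $P$ is *$\varphi$-irreducible* if, for some nonzero measure $\varphi$, every set charged by $\varphi$ is reached with positive probability from every state.
* $P$ is a *T-chain* if some sampled kernel dominates a kernel $T$ such that $T(\cdot,\mathsf X)>0$ and every $T(\cdot,A)$ is l.s.c.
* A set is *petite* if, on that set, some sampled kernel dominates a fixed nonzero measure. It is *small* if this kernel can be taken to be a power of $P$.

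**Definition.** A reference measure $\zeta$ is *admissible* for a class of maps if the following holds for every $\mathsf X$, every $F$ in the class and every $\alpha$ satisfying H1($\zeta$). Under H3, $P$ is a $\varphi$-irreducible T-chain and compact sets are petite. Under H4, $P$ is also aperiodic and compact sets are small.

For noise in $\mathbb R^p$, the main theorem of [5] says that measures equivalent to $\mathrm{Leb}$ are admissible for locally Lipschitz maps. Our first result limits any extension of it.

**Theorem 2.1 (Lower bound).** *Let $\zeta$ be a reference measure. Suppose that the image of $\zeta|_O$ under $\ell$ is singular, for some open ball $O$ and some nonzero linear form $\ell$. Then there are a continuous probability density $\varrho$ with respect to $\zeta$ and a $C^1$ function $\Theta:\mathbb R^p\to\mathbb R$ without critical points such that the random walk*
$$\phi_{k+1}=\phi_k+\Theta(U_{k+1})\pmod 1,\qquad U_k\sim\varrho\,\zeta,$$
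*has the following properties.*

1. *Any two states are joined by a path of length one, and H4 holds at every state.*
2. *The measure $P^k(x,\cdot)$ is singular for all $x$ and $k$.*
3. *The kernel $P$ is neither $\varphi$-irreducible nor a T-chain.*

*In particular, $\zeta$ is not admissible for $C^1$ maps.*

In the other direction, for a probability $\theta$ on $\mathbb R$ with full support, set
$$\zeta_\theta=\sum_{i=1}^p\theta^{\otimes(i-1)}\otimes\mathrm{Leb}\otimes\theta^{\otimes(p-i)}.$$
If $\theta$ is carried by $\mathbb Q$, then $\zeta_\theta$ is carried by countably many lines. At each step, all coordinates of the noise but one are then rational.

**Theorem 2.2.** *A reference measure $\zeta$ is admissible for locally Lipschitz maps in each of the following cases:*

*(a) its absolutely continuous part charges every nonempty open set;*

*(b) $\zeta=\zeta_\theta$ for some probability $\theta$ with full support.*

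**Corollary 2.3.** *The following statements hold both for locally Lipschitz maps and for $C^1$ maps.*

1. *For every $p\geq1$, the least Hausdorff dimension of a Borel set carrying an admissible reference measure is $1$.*
2. *A product $\zeta_1\otimes\dots\otimes\zeta_p$ of reference measures on $\mathbb R$ is admissible if and only if the absolutely continuous part of each $\zeta_i$ charges every open interval.*

*Proof.* A linear form maps a set of zero length to a null set, so the first statement follows from Theorems 2.1 and 2.2(b). In the second, sufficiency is Theorem 2.2(a). For necessity, suppose that $\zeta_i$ is singular on an interval. Apply Theorem 2.1 with $\ell$ the $i$-th coordinate and $O$ a ball that projects into this interval. ∎

For $p\geq2$ we do not characterize the admissible measures that are not products.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at $0$. A $C^1$ map is of class $C^{1,\omega}$ if, locally, $|DF(a)-DF(b)|\leq C\omega(|a-b|)$. By concavity, this class contains the smooth maps and is closed under composition. We write $\mathcal H^\gamma$ for the Hausdorff measure with gauge $\gamma$.

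**Theorem 2.4.** *For every $p\geq1$ and all moduli $\omega$ and $\gamma$, some reference probability measure on $\mathbb R^p$ is admissible for $C^{1,\omega}$ maps and is carried by a set of zero $\mathcal H^\gamma$ measure.*

Take $\omega(t)=\gamma(t)=1/\log(e^2/t)$ near $0$. This gives a single measure, carried by a set of dimension zero, that is admissible for all maps with a locally Hölder derivative.

## 3 Application to autoregressive models

In Theorem 2.1 the noise enters through a nonlinear function. When it enters additively, the $C^1$ setting of [4] and the Lipschitz setting of [5] behave differently. Consider on $\mathbb R$ the recursion
$$\phi_{k+1}=G(\phi_k)+U_{k+1},\qquad U_k\sim\lambda,\tag{3.1}$$
where $\lambda$ has full support. With $\zeta=\lambda$ and $p_x\equiv1$, assumptions H1($\lambda$), H2 and H4 hold for every locally Lipschitz $G$, and every state is steadily attracting.

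**Theorem 3.1.** *Let $\lambda$ be a probability on $\mathbb R$ with full support.*

1. *The chain (3.1) is $\varphi$-irreducible for every Lipschitz $G$ if and only if $\lambda$ is not singular. When $\lambda$ is singular, irreducibility fails for bounded maps $G$ with arbitrarily small Lipschitz constant.*
2. *Suppose that $|\hat\lambda(\xi)|\leq C|\xi|^{-\beta}$ for some $\beta>1/4$. Then (3.1) is a $\varphi$-irreducible aperiodic T-chain for every $C^1$ map $G$.*

For every $\beta<1/2$ there are singular probabilities with this Fourier decay [14, 9]. Convolving one with an atomic probability of full support gives a singular law to which both parts apply. For such a noise, every $C^1$ autoregression is irreducible and some contracting autoregression is not.

## 4 Proofs

### 4.1 Preliminary results

All the positive results follow from a minorization that tolerates a fixed error.

**Lemma 4.1.** *Assume H1($\zeta$) and H2, and let $x^*$ be globally attracting. Suppose there are an open neighborhood $\mathcal N$ of $x^*$, an integer $m\geq1$, a constant $c>0$ and a probability $\nu$ such that*
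$$P^m(y,A)\geq c\,\big(\nu(A)-\tfrac18\big)\qquad\text{for all }y\in\mathcal N\text{ and all Borel }A.\tag{4.1}$$
*Then $P$ is a $\varphi$-irreducible T-chain and compact sets are petite. If $x^*$ is steadily attracting, then $P$ is aperiodic and compact sets are small.*

In particular, the lemma applies when $P^m(y,\cdot)\geq T_y$ near $x^*$, where the nonnegative measures $T_y$ depend continuously on $y$ in total variation and $T_{x^*}\neq0$.

*Proof.* Let $h(y,z)$ be a jointly measurable density of the part of $P^m(y,\cdot)$ that is absolutely continuous with respect to $\nu$. Put $E_y=\{z:h(y,z)\geq c/2\}$. Apply (4.1) to the complement of $E_y$, after removing a $\nu$-null set that carries the remaining part of $P^m(y,\cdot)$. This gives
$$\nu(E_y)\geq\tfrac34,\qquad P^m(y,\cdot)\geq\tfrac c2\,\nu|_{E_y}\qquad(y\in\mathcal N).\tag{4.2}$$

Let $R=\sum_{i\geq1}2^{-i}P^i$. The function $r=R(\cdot,\mathcal N)$ is positive and l.s.c. Define
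$$t(x,z)=\frac1{r(x)}\int_{\mathcal N}\mathbf 1_{E_y}(z)\,R(x,dy)\in[0,1].$$
Then $RP^m(x,dz)\geq\frac c2r(x)t(x,z)\nu(dz)$ and $\int t(x,z)\nu(dz)\geq\frac34$. By Fubini's theorem, the set
$$Z=\Big\{z:\int t(x,z)\,\nu(dx)\geq\tfrac12\Big\}$$
has $\nu(Z)>0$.

Choose $\delta>0$ with $\nu(r<\delta)\leq\frac18$. For $y\in\mathcal N$ and $z\in Z$, the $\nu$-integral of $t(\cdot,z)$ over $E_y\cap\{r\geq\delta\}$ is at least $\frac12-\frac14-\frac18=\frac18$. Hence $P^mRP^m(y,\cdot)\geq\frac{c^2\delta}{32}\nu|_Z$ on $\mathcal N$, and
$$(RP^m)^2(x,\cdot)\geq\frac{c^2\delta}{32}\,r(x)\,\nu|_Z\qquad(x\in\mathsf X).$$
The left side is a sampled kernel, and $r$ is positive, l.s.c. and bounded below on compact sets. This proves the first assertion.

Now let $x^*$ be steadily attracting, and suppose that the period is at least $2$. A chain started in a cyclic class visits $\mathcal N$ with positive probability at two consecutive times. So $\mathcal N$ contains points $y,y'$ of different classes, and $P^m(y,\cdot)$ and $P^m(y',\cdot)$ are mutually singular. This contradicts (4.2). Finally, petite sets of an irreducible aperiodic chain are small [11, Theorem 5.5.7]. ∎

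The next fact is standard, and we include the argument.

**Lemma 4.2.** *Let $Q\subset\mathbb R^d$ be a closed cube, and let $\mathcal S\subset C^1(Q,\mathbb R^q)$ be the set of maps whose derivative is everywhere onto. Then $(\psi,f)\mapsto\psi_*(f\,\mathrm{Leb})$ is continuous on $\mathcal S\times L^1(Q)$ for the total variation norm.*

*Proof.* The map is a linear contraction in $f$. By density and a partition of unity, it suffices to prove continuity at a given $\psi$ for a fixed continuous $f$ supported in a small interior ball.

Near that ball, adjoining $d-q$ suitable coordinates turns $\psi$ into a diffeomorphism $\tilde\psi$. If $\psi_i\to\psi$ in $C^1$, the same coordinates turn $\psi_i$ into a diffeomorphism $\tilde\psi_i$ for large $i$. The densities $(f/|\det D\tilde\psi_i|)\circ\tilde\psi_i^{-1}$, extended by zero, converge uniformly and have supports in a fixed compact set. Projecting onto $\mathbb R^q$ finishes the proof. ∎

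### 4.2 Proofs of the main results

#### 4.2.1 The lower bound

A small oscillation of a $C^1$ map creates a Fourier coefficient of fixed size in the image of a measure. If the measure is singular, the derivative of the map can afterwards be restored near most of its mass, at almost no cost in the uniform norm. The operation can then be repeated indefinitely within a small $C^1$ ball.

Let $\mathcal B$ be the open ball of radius $\frac12$ in the Banach space $C^1_b(\mathbb R)$, with norm $\|h\|=\max(\|h\|_\infty,\|h'\|_\infty)$.

**Proposition 4.3.** *Let $\lambda$ be a singular probability on $\mathbb R$, and let $\mu_h$ be its image under $t\mapsto t+h(t)\bmod1$. For all $h$ in a dense $G_\delta$ subset of $\mathcal B$, every convolution power of $\mu_h$ is singular.*

*Proof.* Convolution with an atomic measure preserves singularity. By the binomial formula, we may therefore assume that $\lambda$ has no atoms.

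Let $\mathcal U_{k,\varepsilon}$ be the set of $h\in\mathcal B$ for which some open $V\subset\mathbb R/\mathbb Z$ satisfies $\mathrm{Leb}(V)<\varepsilon$ and $\mu_h^{*k}(V)>1-\varepsilon$. This set is open, because $\mu_h$ depends weakly continuously on $h$. By Baire's theorem it suffices to show that it is dense.

Fix $h_0\in\mathcal B$ and $0<\eta<\frac12-\|h_0\|$. Choose a compact null set $K$ with $\lambda(K)^k>1-\varepsilon/2$, and let $Y$ have law $\lambda(\cdot\mid K)$. Write
$$e(t)=e^{2\pi it},\qquad m_h(N)=\mathbb E\,e\big(N(Y+h(Y))\big),\qquad \psi(t)=e(t)\exp(i\beta\sin2\pi t).$$
The mean $c=\int_0^1\psi$ is real and equals $-\beta/2+O(\beta^2)$. Fix $\beta\in(0,\eta/2)$ with $c\neq0$.

*Claim.* For every $\delta>0$ and $M\geq0$, there are $h$ with $\|h-h_0\|<\eta$ and integers $N_1<\dots<N_M$ such that
$$|m_h(N_i)-c|<\delta\quad\text{for all }i,\qquad |m_h(N_j-N_i)-c^2|<\delta\quad\text{for }i<j.\tag{4.3}$$

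We argue by induction on $M$, the case $M=0$ being empty. Note that (4.3) survives uniformly small changes of $h$.

*Restoring the derivative.* Since $K$ is null, there is a continuous $\chi:\mathbb R\to[0,1]$ that equals $1$ on an open set $K'\supset K$ and has an arbitrarily small integral. Put
$$\bar h(t)=h(t)-\int_{-\infty}^t\chi\,(h'-h_0').$$
Then $\|\bar h-h\|_\infty\leq\eta\int\chi$ and $\bar h'-h_0'=(1-\chi)(h'-h_0')$. If $\int\chi$ is small, $\bar h$ satisfies (4.3) and $\|\bar h-h_0\|<\eta$. Moreover $\bar h'=h_0'$ on $K'$.

*Adding a frequency.* Let $g(t)=t+\bar h(t)$, so that $\frac12<g'<\frac32$. Take a $C^1$ function $\chi_1:\mathbb R\to[0,1]$ that equals $1$ on $K$ and has compact support in $K'$. Put
$$h_N=\bar h+\frac{\beta}{2\pi N}\,\chi_1\sin(2\pi Ng).$$
On $K'$ we have $|h_N'-h_0'|\leq\frac32\beta+O(1/N)$, and $h_N\to\bar h$ uniformly. So for large $N$, the function $h_N$ satisfies (4.3) and $\|h_N-h_0\|<\eta$. Also,
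$$e\big(N(Y+h_N(Y))\big)=\psi(Ng(Y)).$$

Wiener's lemma [7, Section I.7] states that the squared moduli of the Fourier coefficients of a nonatomic complex measure on the circle tend to zero in Cesàro mean. The variable $g(Y)\bmod 1$ has no atoms. Approximating $\psi$ uniformly by trigonometric polynomials, we obtain, for every bounded random variable $Z$,
$$\frac1T\sum_{N=1}^T\big|\mathbb E[Z\,\psi(Ng(Y))]-c\,\mathbb EZ\big|\longrightarrow0 .$$
Apply this simultaneously to $Z=1$ and to $Z=e(-N_ig(Y))$, $i\leq M$. Along some sequence $N\to\infty$,
$$m_{h_N}(N)\to c,\qquad m_{h_N}(N-N_i)\to c\,\overline{m_{\bar h}(N_i)}.$$
The last limit is at distance less than $\delta$ from $c^2$. A large term of the sequence can thus serve as $N_{M+1}$, which proves the claim.

Take $h$ as in the claim and set $f(t)=\frac1M\sum_ie(N_it)$. Let $\Sigma$ be a sum of $k$ independent copies of $Y+h(Y)$. Since $\mathbb E\,e(N\Sigma)=m_h(N)^k$, expanding the squares gives
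$$\int_0^1|f|^2=\frac1M,\qquad \mathbb E|f(\Sigma)-c^k|^2\leq\frac1M+3k\delta .$$
Let $V=\{|f|>|c|^k/2\}$. The constant $c$ does not depend on $M$ or $\delta$. For large $M$ and small $\delta$, Chebyshev's inequality therefore gives $\mathrm{Leb}(V)<\varepsilon$ and $\mathbb P(\Sigma\in V)>1-\varepsilon/2$. Then
$$\mu_h^{*k}(V)\geq\lambda(K)^k\,\mathbb P(\Sigma\in V)>1-\varepsilon,$$
so $h\in\mathcal U_{k,\varepsilon}$. ∎

*Proof of Theorem 2.1.* Rescale $\ell$ so that the interval $\ell(O)$ has length greater than $2$. Let $\varrho$ be a continuous probability density with respect to $\zeta$ that is positive exactly on $O$. The law of $\ell(U_1)$ is singular. Take $h$ from Proposition 4.3 for this law, and put $\Theta=\ell+h\circ\ell$.

The function $\Theta$ has no critical points, and $\Theta(O)$ is an interval of length greater than $1$. This gives the first property. The proposition gives the second.

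Let $A$ be a null set carrying all the measures $P^k(0,\cdot)$. Its complement is never reached from $0$. Since $\mathrm{Leb}$ is invariant, $\int P^k(x,A)\,dx=0$ for all $k$, so $A$ is never reached from almost every $x$. An irreducibility measure would vanish on both $A$ and its complement, so none exists.

A T-chain is $\varphi$-irreducible if it has a state whose neighborhoods are all reached from everywhere [11, Proposition 6.2.1]. Hence $P$ is not a T-chain. ∎

#### 4.2.2 Locally Lipschitz maps

In this section $|\cdot|$ is the maximum norm. We use the following consequence of Brouwer's theorem, applied to $s\mapsto z+s-\Phi(s)$.

**(B)** If $\Phi:[-\rho,\rho]^n\to\mathbb R^n$ is continuous and $|\Phi(s)-s|\leq\rho/2$, then its image contains every $z\in[-\rho/2,\rho/2]^n$.

A covering property that survives uniform perturbations is also the idea behind solid controllability in [15].

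*Proof of Theorem 2.2(a).* Let $f$ be the density of the absolutely continuous part of $\zeta$, and take $k$ and $O^*$ from (R). For some $\varepsilon>0$, the set $E=\{f^{\otimes k}\geq\varepsilon\}$ meets $O^*$ in positive Lebesgue measure. Pick a density point of $E$ in $O^*$ at which $S^k_{x^*}$ is differentiable.

Choose affine coordinates $(s,t)\in\mathbb R^n\times\mathbb R^{kp-n}$ centered at this point, and a chart of $\mathsf X$, in which
$$S^k_{x^*}(s,t)=s+o(|s|+|t|).$$
Write $Q_\rho=[-\rho,\rho]^{kp}$. There are $\rho_0,L,c_0>0$ such that, for all $y$ near $x^*$, the map $S_y^k$ is $L$-Lipschitz on $Q_{\rho_0}$ and $p_y^k\,\zeta^{\otimes k}\geq c_0\mathbf 1_E\,ds\,dt$ there.

Fix $\rho\leq\rho_0$ so small that
$$\mathrm{Leb}(Q_\rho\setminus E)\leq\tfrac18(2L)^{-n}\,\mathrm{Leb}(Q_\rho)$$
and $|S^k_{x^*}(s,t)-s|<\rho/2$ on $Q_\rho$. The last inequality persists for $S_y^k$ when $y$ is near $x^*$.

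Let $\nu$ be the uniform law on $[-\rho/2,\rho/2]^n$. By (B) and the Lipschitz bound, for each $t$ the set $\{s\in[-\rho,\rho]^n:S_y^k(s,t)\in A\}$ has measure at least $L^{-n}\rho^n\nu(A)$. Integrating in $t$ and discarding $Q_\rho\setminus E$ gives
$$P^k(y,A)\geq c_0(2L)^{-n}\,\mathrm{Leb}(Q_\rho)\,\big(\nu(A)-\tfrac18\big).$$
Lemma 4.1 applies. ∎

In case (b), the transition probabilities may be singular at all times, as for $F(x,w)=w$ with $p\geq2$. We construct a minorizing measure on a surface whose dimension is determined by the model.

*Proof of Theorem 2.2(b).*

*Step 1: a slice of maximal rank.* Let $u$ be a path from $x^*$, of any length $m$. A *$j$-slice* through $u$ is a map $s\mapsto S^m_{x^*}(u+s)$, where $s\in\mathbb R^j$ is added to $j$ scalar coordinates of $u$ belonging to $j$ different time steps. Let $j$ be the largest integer for which some $j$-slice, through some path from $x^*$, is differentiable at $0$ with rank $j$. By (R), $1\leq j\leq n$.

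Fix such a slice, and a chart in which it equals $(s,0)+o(|s|)$. Let $\mathrm{pr}:\mathbb R^n\to\mathbb R^j$ be the projection on the first $j$ coordinates. Choose a small cube $B=[-\rho,\rho]^j$ such that, for $s\in B$, the control $u+s$ is a path, its endpoint lies in the chart, and
$$|\mathrm{pr}\,S^m_{x^*}(u+s)-s|<\rho/2.$$
By compactness, these properties persist when $x^*$ is replaced by any point of a neighborhood $\mathcal N_0$.

Take $k$ and $O^*$ from (R), a point of differentiability $a_0\in O^*$, and $z_0=S^k_{x^*}(a_0)$. Let $b$ be a path from $z_0$ into $\mathcal N_0$, and let $N$ be the length of the concatenation $(b,u)$.

Write controls of length $N$ as $(s,v)$, where $s$ is the increment of the $j$ selected coordinates and $v$ collects the other coordinates. Thus $(b,u)=(0,v_0)$. Put $\Phi_{z,v}(s)=S_z^N(s,v)$. There are a neighborhood $V_0$ of $z_0$, a compact neighborhood $\Delta$ of $v_0$ and constants $c_0,L>0$ such that, for $z\in V_0$ and $v\in\Delta$, the map $\Phi_{z,v}$ sends $B$ into the chart and
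$$p_z^N(s,v)\geq c_0,\qquad|\mathrm{pr}\,\Phi_{z,v}(s)-s|<\rho/2,\qquad|\det D(\mathrm{pr}\,\Phi_{z,v})(s)|\leq L\tag{4.4}$$
on $B$, the last inequality holding almost everywhere.

The selected coordinates belong to different time steps. Therefore $\zeta_\theta^{\otimes N}\geq ds\otimes\kappa(dv)$, where $\kappa$ is a product of copies of $\theta$ and $\zeta_\theta$. In particular $0<\kappa(\Delta)<\infty$.

*Step 2: a signed image measure.* Let $C=\{y:|\mathrm{pr}\,y|<\rho/2\}$. For $z\in V_0$, define a finite signed measure on $C$ by
$$\tau_z(f)=\int_\Delta\int_B f(\Phi_{z,v}(s))\,\det D(\mathrm{pr}\,\Phi_{z,v})(s)\,ds\,\kappa(dv),$$
where $f$ vanishes outside $C$. By (2.1) and (4.4),
$$P^N(z,\cdot)\geq c_0L^{-1}|\tau_z|.\tag{4.5}$$

For smooth $f$ vanishing outside $C$, put $\sigma=f\,dy_1\wedge\dots\wedge dy_j$. The inner integral above is $\int_B\Phi_{z,v}^*\sigma$. If $H:[0,1]\times B\to\mathbb R^n$ is Lipschitz and $|\mathrm{pr}\,H(t,s)-s|<\rho/2$, then
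$$\int_BH(1,\cdot)^*\sigma-\int_BH(0,\cdot)^*\sigma=\int_{[0,1]\times B}H^*d\sigma.\tag{4.6}$$
For smooth $H$ this is Stokes' formula, since $H([0,1]\times\partial B)$ avoids $\overline C$. For Lipschitz $H$, extend it by the nearest-point retraction onto $[0,1]\times B$, mollify, and apply Stokes' formula on $[-1,2]\times B$. The derivatives converge boundedly almost everywhere, both in this box and on its two end faces, which gives (4.6).

If $f$ depends only on $\mathrm{pr}\,y$, then $d\sigma=0$. The linear homotopy from $s\mapsto(s,0)$ to $\Phi_{z,v}$ then gives $\tau_z(f)=\kappa(\Delta)\int_{\mathbb R^j}f$. Hence $\tau_z\neq0$.

*Step 3: the measure $\tau_z$ does not depend on $z$.* Let $Q\subset O^*$ be an open cube around $a_0$ with $S^k_{x^*}(Q)\subset V_0$. Suppose that $a,\tilde a\in Q$ differ in one scalar coordinate. For $v\in\Delta$, put
$$H(t,s)=S_{x^*}^{k+N}\big(a+t(\tilde a-a),(s,v)\big).$$
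Near each interior point, and up to a rescaling of $t$, this is a $(j+1)$-slice through a path from $x^*$. By maximality of $j$, its derivative has rank at most $j$ wherever it exists. Thus $H^*d\sigma=0$ almost everywhere.

By (4.6), the measure $\tau_z$ is the same at $z=S^k_{x^*}(a)$ and at $z=S^k_{x^*}(\tilde a)$. Changing one coordinate at a time, we get $\tau_z=\tau_{z_0}$ for all $z\in S^k_{x^*}(Q)$.

*Step 4: conclusion.* The derivative of $S^k_{x^*}$ at $a_0$ is onto. By (B), the set $S^k_{x^*}(Q)$ contains an open neighborhood $V$ of $z_0$. The l.s.c. function $P^k(\cdot,V)$ is positive at $x^*$, so it is at least some $\delta>0$ nearby. By (4.5),
$$P^{k+N}(y,\cdot)\geq\delta c_0L^{-1}|\tau_{z_0}|$$
for all $y$ near $x^*$. Lemma 4.1 applies. ∎

#### 4.2.3 Maps with a prescribed modulus

We build the noise by occasionally moving it very close to a fine lattice. One sample is moved at infinitely many scales, which makes its law zero-dimensional. Two independent samples are moved at the same scale only finitely often, so at all but finitely many scales one of them smooths out the other.

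A *test family* $\mathcal K$ is specified by integers $N\geq2$, $q\geq0$, $M\geq1$ and a closed coordinate cube $Q\subset(\mathbb R^p)^N$ with rational vertices. It consists of all $\Psi\in C^1(Q,\mathbb R^q)$ such that, on $Q$,
$$|\Psi|,\,|D\Psi|\leq M,\qquad|D\Psi(w)-D\Psi(w')|\leq M\omega(|w-w'|),\qquad J_iJ_i^\top\succeq M^{-1}I_q\quad(1\leq i\leq N).$$
Here $J_i$ is $D\Psi$ with the $p$ columns of $w_i$ deleted. The last condition says that $\Psi$ remains a submersion when any one noise variable is frozen. For $q=0$ the target is a point and the conditions are empty.

There are countably many test families. Each is compact in $C^1$ by the Arzelà–Ascoli theorem. For each $Q$, fix a continuous function $\chi_Q:(\mathbb R^p)^N\to[0,1]$ that is positive exactly on the interior of $Q$.

**Proposition 4.4.** *There is a probability $\zeta$ on $\mathbb R^p$ with full support, carried by a set of zero $\mathcal H^\gamma$ measure, such that $\Psi\mapsto\Psi_*(\chi_Q\,\zeta^{\otimes N})$ is continuous in total variation on every test family.*

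*Proof.* The case $q=0$ is trivial. Enumerate the other test families.

Let $a_j=1/(j+1)$ and $\eta_0=1$. We will choose numbers $0<\eta_j\leq\delta_j\leq\eta_{j-1}/2$. Let $Y_0$ be a standard Gaussian vector. Given $Y_{j-1}$, set
$$\tilde Y_j=\delta_j\lfloor Y_{j-1}/\delta_j\rfloor+\eta_jV_j,$$
where $V_j$ is uniform on $[0,1]^p$ and the integer part is taken coordinatewise. Put $Y_j=\tilde Y_j$ with probability $a_j$, and $Y_j=Y_{j-1}$ otherwise. All the random choices are independent.

In the maximum norm, $|\tilde Y_j-Y_{j-1}|\leq\delta_j$. The laws $\zeta_j$ of $Y_j$ and $\tilde\zeta_j$ of $\tilde Y_j$ satisfy
$$\zeta_j=\zeta_{j-1}+a_j(\tilde\zeta_j-\zeta_{j-1}),\tag{4.7}$$
and each $\zeta_j$ has a positive Lebesgue density.

*Choice of the scales.* Suppose that $\zeta_{j-1}$ has been constructed. For a test family $\mathcal K$, an index $i\leq N$ and $t\in\mathbb R^p$, freeze $w_i=t$ in both $\Psi$ and $\chi_Q$. Let $E_i(\Psi,t)$ be the resulting image of $\chi_Q\,\zeta_{j-1}^{\otimes(N-1)}$. It is zero unless $t$ lies in the interior of the $i$-th factor of $Q$.

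By Lemma 4.2 and compactness, $E_i$ is uniformly continuous on $\mathcal K\times\mathbb R^p$. Choose $\delta_j$ so that, for the first $j$ families and all $i$ and $\Psi$,
$$\|E_i(\Psi,t)-E_i(\Psi,t')\|_{\rm TV}\leq2^{-j}\qquad\text{whenever }|t-t'|\leq\delta_j.\tag{4.8}$$
Then choose $\eta_j$ so that
$$(2j/\delta_j+1)^p\,\gamma(4\sqrt p\,\eta_j)\leq2^{-j}.\tag{4.9}$$

*The limit measure.* The sequence $Y_j$ converges to a limit $Y$, with $|Y-Y_j|\leq\sum_{i>j}\delta_i\leq\eta_j$. Let $\zeta$ be the law of $Y$. It has full support, because each $\zeta_j$ does and $\eta_j\to0$.

Let $T_j$ be the union of the closed cubes of side $4\eta_j$ centered at the points of $\delta_j\mathbb Z^p\cap[-j,j]^p$. Since $\sum a_j=\infty$, almost surely $Y_j=\tilde Y_j$ infinitely often, and hence $Y\in\limsup T_j$. By (4.9), this set has zero $\mathcal H^\gamma$ measure.

*Continuity.* Fix a test family and put $\Lambda_j(\Psi)=\Psi_*(\chi_Q\,\zeta_j^{\otimes N})$. Each $\Lambda_j$ is continuous by Lemma 4.2. Expand $\zeta_j^{\otimes N}$ using (4.7). The $N$ terms of first order in $a_j$ contribute
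$$a_j\,\mathbb E\big[E_i(\Psi,\tilde Y_j)-E_i(\Psi,Y_{j-1})\big],\qquad 1\leq i\leq N,$$
which (4.8) controls. The terms of higher order have total norm at most $\sum_{r\geq2}\binom Nr(2a_j)^r\leq3^Na_j^2$. For all large $j$, therefore,
$$\sup_{\Psi\in\mathcal K}\|\Lambda_j(\Psi)-\Lambda_{j-1}(\Psi)\|_{\rm TV}\leq N2^{-j}+3^Na_j^2 .$$
This bound is summable, so $\Lambda_j$ converges uniformly to a continuous map. Since $\zeta_j\to\zeta$ weakly, the limit is $\Psi_*(\chi_Q\,\zeta^{\otimes N})$. ∎

It remains to find a test family inside an arbitrary model. The final state itself need not belong to one, since some of its coordinates may depend on the last noise variable alone. We use the part of the final state that retains a dependence on the past.

*Proof of Theorem 2.4.* Take $\zeta$ from Proposition 4.4. Let $F$ be of class $C^{1,\omega}$, and assume H1($\zeta$) and H3.

*Step 1: regular paths.* Call a path $w\in\mathcal O_x^m$ *regular* if $DS_x^m(w)$ is onto. By (R) and the implicit function theorem, there is a nonempty open set $V$ such that every point near $x^*$ is joined to every point of $V$ by a regular path. A path that ends with a regular path is regular. Since $x^*$ is globally attracting, every state is joined to every point of $V$ by a regular path.

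*Step 2: minimal dependence on the initial state.* For $m\geq1$, let $\mathcal D_m=\{(z,u):z\in V,\ u\in\mathcal O_z^m\}$. This set is open, and the function
$$r(z,u)=\operatorname{rank}D_zS_z^m(u)$$
is l.s.c. on it. Let $q$ be the least integer such that $r\leq q$ on a nonempty open subset $\Omega$ of some $\mathcal D_m$. By minimality, $\{r\geq q\}$ is open and dense in $\mathcal D_{m'}$ for every $m'$. We may thus shrink $\Omega$ so that $r=q$ on it.

Shrinking $\Omega$ again, select $q$ coordinates $\pi(z,u)$ of $S_z^m(u)$, in a chart, such that $D_z\pi$ is onto. The constant rank theorem, applied to $(z,u)\mapsto(S_z^m(u),u)$, gives a $C^1$ map $\Gamma$ such that, after a last shrinking,
$$S_z^m(u)=\Gamma(\pi(z,u),u)\qquad\text{on }\Omega.\tag{4.10}$$

*Step 3: two separate blocks control $\pi$.* Take $(z_0,u_0)\in\Omega$ and a regular path from $z_0$ to $z_0$, of length $l$. Consider the triples $(z,b,u)$ such that $z\in V$, $b$ is a regular path of length $l$ from $z$, and $(S_z^l(b),u)\in\Omega$. They form a nonempty open subset of $\mathcal D_{l+m}$, which therefore contains a point $(z_1,b_1,u_1)$ with $r\geq q$.

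At this point, $\pi(S_z^l(b),u)$ has a surjective derivative in $z$, by (4.10). It also has a surjective derivative in $b$, because $b_1$ is regular.

Let $a_1$ be a regular path from $x^*$ to $z_1$, and let $N$ be the length of $(a_1,b_1)$. Define
$$\Psi_{y,u}(a,b)=\pi\big(S_y^N(a,b),u\big).$$
At $(y,u,a,b)=(x^*,u_1,a_1,b_1)$, the derivative in $a$ and the derivative in $b$ are each onto. Freezing one noise variable leaves one of these two blocks intact.

The map is jointly of class $C^{1,\omega}$. Hence there are a rational cube $Q$ around $(a_1,b_1)$, and compact neighborhoods $\mathcal N$ of $x^*$ and $\Delta$ of $u_1$, such that $(y,u)\mapsto\Psi_{y,u}$ maps $\mathcal N\times\Delta$ continuously into a single test family. We can also require that $(S_y^N(w),u)\in\Omega$ and $p_y^{N+m}(w,u)\geq c_0>0$ for $(y,w,u)\in\mathcal N\times Q\times\Delta$.

*Step 4: conclusion.* By (2.1) and (4.10), for $y\in\mathcal N$,
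$$P^{N+m}(y,\cdot)\geq T_y:=c_0\int_\Delta\Gamma(\cdot,u)_*\big[(\Psi_{y,u})_*(\chi_Q\,\zeta^{\otimes N})\big]\,\zeta(du).$$
These measures are nonzero because $\zeta$ has full support. They are continuous in total variation by Proposition 4.4, since taking an image does not increase that norm. Lemma 4.1 applies. ∎

### 4.3 Proofs for the application

*Proof of Theorem 3.1(1).* Suppose that $\lambda$ has a nonzero absolutely continuous part, with density $f$. Then $P(x,dz)\geq f(z-G(x))\,dz$, and the right side is continuous in $x$ in total variation. Lemma 4.1 applies.

Now let $\lambda$ be singular and fix $\varepsilon>0$. Let $\mathcal L$ be the complete metric space of bounded $\varepsilon$-Lipschitz functions, with the uniform distance. The subset $\mathcal L_0$ of functions with Lipschitz constant less than $\varepsilon$ is dense.

*A modification.* Let $G\in\mathcal L_0$, let $C$ and $C'$ be disjoint compact null sets, and let $Z$ be a null set. We claim that some $\tilde G\in\mathcal L_0$, arbitrarily close to $G$, agrees with $G$ on $C'$ and maps $C$ to a finite set disjoint from $Z$.

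Fix a Lipschitz function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $C$ and to $0$ on $C'$. Cover $C$ by a finite union $I$ of open intervals of small total length, and put
$$\tilde G(t)=G(t)+\chi(t)\Big(s-\int_{-\infty}^t\mathbf 1_I\,G'\Big).$$
Then
$$\mathrm{Lip}(\tilde G)\leq\mathrm{Lip}(G)+\mathrm{Lip}(\chi)\big(|s|+\varepsilon\,\mathrm{Leb}(I)\big).$$
The set $\tilde G(C)$ is the translate by $s$ of a fixed finite set, so it avoids $Z$ for almost every $s$. Taking $I$ and $s$ small proves the claim.

*Separating the laws at different times.* Put $y_0=0$ and $y_{i+1}=G(y_i+U_{i+1})$. The law $m_i$ of $y_i$ depends weakly continuously on $G$. Hence, for $1\leq k<l$ and $0<\delta<1$, the set of $G\in\mathcal L$ with $\|m_k-m_l\|_{\rm TV}>2-\delta$ is open. We show that it is dense.

Start with $G\in\mathcal L_0$ and $A_0=\{0\}$. At stage $i$, we have disjoint finite sets $A_0,\dots,A_i$ and disjoint compact null sets $C_0,\dots,C_{i-1}$, with union $C'$, such that
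$$G(C_r)=A_{r+1}\quad(r<i),\qquad\lambda(C'-y)=0\quad(y\in A_i).$$
By singularity and inner regularity, there is a compact null set $C_i$, disjoint from $C'$, with $\lambda(C_i-y)>1-\delta/(4l)$ for every $y\in A_i$. The set
$$Z=A_0\cup\dots\cup A_i\cup\{y:\lambda((C'\cup C_i)-y)>0\}$$
is null by Fubini's theorem. Modify $G$ as above with $C=C_i$, and put $A_{i+1}=G(C_i)$.

After $l$ arbitrarily small modifications, the event that $y_i\in A_i$ for all $i\leq l$ has probability greater than $1-\delta/4$. Since $A_k\cap A_l=\emptyset$, we get $\|m_k-m_l\|_{\rm TV}>2-\delta$.

By Baire's theorem, some $G\in\mathcal L$ makes $m_1,m_2,\dots$ pairwise mutually singular. Start (3.1) with $\phi_0\sim\lambda$. Then $G(\phi_i)$ has law $m_{i+1}$, so the laws of the $\phi_i$ are also pairwise mutually singular.

A $\varphi$-irreducible chain has a small set that is reached with positive probability from every state [11, Theorem 5.2.2]. Our chain would visit such a set with positive probability at two different times. Its laws at two different times would then dominate positive multiples of the same nonzero measure, a contradiction. ∎

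*Proof of Theorem 3.1(2).* If $G$ is constant, then $P(x,\cdot)$ does not depend on $x$ and Lemma 4.1 applies. Otherwise, $G$ is bi-Lipschitz on some open interval $I$. Choose a compact interval $J$ of positive length such that $G(x)+J\subset I$ for all $x$ near $0$. Let $\nu_x$ be the image of $\lambda|_J$ under $u\mapsto G(G(x)+u)$. Then $\nu_x\neq0$ and
$$P^2(x,\cdot)\geq\nu_x*\lambda.$$

For a finite measure $\nu$ on $\mathbb R$, the energy identity [9, Section 3.5] reads
$$\iint|s-t|^{-1/2}\,\nu(ds)\,\nu(dt)=c\int|\hat\nu(\xi)|^2\,|\xi|^{-1/2}\,d\xi,$$
with an absolute constant $c>0$. This energy is finite for $\lambda$, because $\beta>1/4$. It is uniformly bounded for the measures $\nu_x$, because $G$ is bi-Lipschitz on $I$. Consequently, uniformly for $x$ near $0$,
$$\int_{|\xi|>T}|\hat\nu_x|^2|\hat\lambda|^2\,d\xi=O\big(T^{1/2-2\beta}\big)\longrightarrow0\qquad(T\to\infty).$$

The function $\hat\nu_x(\xi)$ is bounded and continuous in $x$. By Plancherel's theorem, $\nu_x*\lambda$ therefore has a density that depends continuously on $x$ in $L^2$. Its restriction to a large bounded interval is nonzero and continuous in total variation. Lemma 4.1 applies with $x^*=0$. ∎
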